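\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{E\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Local linear convergence of evolution strategies\\ by a supermartingale argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

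\begin{document}
\maketitle

\begin{abstract}
Evolution strategies minimize a function by ranking Gaussian samples and adapting their mean and step size.
Gissler recently showed that the $(\mu/\mu_w,\lambda)$-ES, started near a nondegenerate local minimum with a small step size, converges to it with high probability at the linear rate of the quadratic model.
We give a short proof of this theorem.
A weighted sum of the quadratic model and the squared step size is a supermartingale near the minimum, and it decays geometrically.
By the Borel--Cantelli lemma, the objective and its model then rank the samples differently only finitely often, which determines the rate.
The same argument shows that the rate is positive, allows more hyperparameters, and gives a failure probability that is quadratic in the initial distance and step size.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $f\colon\R^d\to\R$ be a function to be minimized without the use of derivatives.
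An evolution strategy (ES) draws Gaussian points with mean $m_t$ and standard deviation $\sigma_t$, ranks them by their $f$-values, and updates $(m_t,\sigma_t)$ from the best ones.
On smooth scaling-invariant functions with a unique minimizer $x^*$, and so on positive definite quadratics, Tour\'e, Auger and Hansen \cite{TAH23} proved that $\frac1t\log\abs{m_t-x^*}$ and $\frac1t\log\sigma_t$ have a common deterministic limit $-\CR$.
Their theorem leaves the sign of $\CR$ open and does not apply to functions with several local minima.

Gissler \cite{Gis26} addressed both points.
For a small learning rate and a large damping, he proved that $\CR>0$ on quadratics, and that near a nondegenerate local minimum of a smooth function the algorithm converges, with high probability, at the rate of the quadratic model.
His proof bounds the probability that the run on $f$ ever separates from a run on the model.
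This takes exponential moments of the step size, obtained by perturbing a quasi-compact operator.
It also takes a separate treatment, by Hajek's drift analysis, of an initial phase in which $\sigma_t$ is much smaller than $\abs{m_t-x^*}$.
The sign of $\CR$ comes from a third argument, on the invariant law of the normalized chain.

\paragraph{Contributions}
We prove the main theorem of \cite{Gis26}, Theorem 2.3 there, with one drift inequality in place of these three arguments.
We establish convergence first and identify the rate afterwards.
If $q$ is the quadratic model, $c_m$ the learning rate and $d_\sigma$ the damping, then for a suitable constant $A$ the potential
\[
L(m,\sigma)=\frac{A}{c_m}\,q(m)+d_\sigma\sigma^2
\]
decreases in expectation along the run on $f$ near $x^*$, whatever the ratio $\abs{m-x^*}/\sigma$.
This gives geometric convergence with high probability.
The conditional probabilities that $f$ and $q$ rank the samples differently are then summable, so the run on $f$ is eventually a run on $q$.
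We never need to know when this happens.
The rate must therefore be $\CR$, and $\CR$ must be positive.

The result, Theorem~\ref{thm:main}, is somewhat stronger than the original.
The condition $c_md_\sigma\ge\bar d$ is relaxed to $d_\sigma\ge\bar d$, and the failure probability is $O(\abs{m_0-x^*}^2+\sigma_0^2)$.
Apart from textbook probability, the proof uses only the almost-sure limit of \cite{TAH23} on quadratics, which defines $\CR$ and is also an input of \cite{Gis26}.

\paragraph{Related works on potential functions}
The closest precedent for $L$ is the Lyapunov function $\abs{m-x^*}^2+d\sigma^2$ of Akimoto, Auger and Hansen \cite{AAH12}.
They use it to prove local convergence of a deterministic continuous-time model of the ES.
As we do, they obtain its decrease from a negative correlation with the weights, and they exclude stalling through the growth of the step size on linear functions.
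Their later ODE method \cite{AAH22} gives geometric convergence of a stochastic ES on the sphere function for small learning rates.
Potentials in the mean and the step size also underlie the analysis of the $(1+1)$-ES \cite{AAGM22}, and sums of the objective and a squared step size are a standard tool for stochastic trust-region methods \cite{CMS18}.

From \cite{Gis26} we take the idea of comparing the two rankings on the same samples by Taylor expansion and anti-concentration.
Our version, Lemma~\ref{lem:rank}, is uniform in $\abs{m-x^*}/\sigma$ and needs only a bound on the normal density in place of the Carbery--Wright inequality.
The three signs in Lemma~\ref{lem:signs} are used in \cite[Section 7]{Gis26}, where the first two are derived from \cite{Gis24}.
We prove them directly.

\paragraph{Scope and limitations}
We treat the same algorithm as \cite{Gis26}, with isotropic sampling and no cumulation.
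As there, the thresholds $\bar c$ and $\bar d$ on the hyperparameters come from compactness and have no numerical value.
To show that nothing depends on how they are chosen, we add Proposition~\ref{prop:any}: local convergence holds for all hyperparameters with $\CR>0$.
This complement is not used for Theorem~\ref{thm:main}.
We do not reprove the abstract results of \cite{Gis26} on adaptive chains.

\paragraph{Organization of the paper}
Section~\ref{sec:algo} gives the algorithm and the statements.
Section~\ref{sec:step} studies a single iteration.
Theorem~\ref{thm:main} is proven in Section~\ref{sec:proof}, and the complement in Section~\ref{sec:any}.

\paragraph{Notation}
We use $\abs\cdot$ for the Euclidean norm, $\norm\cdot$ for the operator norm, $\Lcal(\cdot)$ for the law of a random variable and $\norm\cdot_\TV$ for total variation.
The samples of the first $t$ iterations generate the $\sigma$-field $\Fcal_t$.
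The letter $C$ stands for a finite positive constant that may change from line to line.
It may depend on $f$ and on the hyperparameters, but never on the time or the state.

\section{Local convergence of the $(\mu/\mu_w,\lambda)$-ES}\label{sec:algo}

\subsection{The algorithm}

The hyperparameters are integers $1\le\mu\le\lambda$, positive weights $w=(w_1,\dots,w_\mu)$ with sum one, and numbers $c_m,d_\sigma>0$.
Set
\[
G(y):=\frac{\abs y^2}{d\abs w^2}-1\enspace.
\]
Given $(m_t,\sigma_t)\in\R^d\times(0,\infty)$, draw fresh independent samples $U^1_{t+1},\dots,U^\lambda_{t+1}$ from $\mathcal N(0,I_d)$.
Let $U^{i:\lambda}_{t+1}$ be the one with the $i$-th smallest value of $f(m_t+\sigma_t\,\cdot)$, the index deciding ties.
The next state is given by
\begin{equation}\label{eq:es}
Y_{t+1}:=\sum_{i=1}^\mu w_iU^{i:\lambda}_{t+1},\qquad
m_{t+1}:=m_t+c_m\sigma_tY_{t+1},\qquad
\sigma_{t+1}:=\sigma_t\exp\Big(\frac{G(Y_{t+1})}{2d_\sigma}\Big)\enspace.
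\end{equation}
We call this process the \emph{run on $f$}.

\subsection{The rate on quadratic functions}

Write $\mathcal N_{i:\lambda}$ for the $i$-th smallest of $\lambda$ independent standard normal variables.
The following condition says that $\log\sigma_t$ has a positive drift on linear functions:
\begin{equation}\label{eq:lin}
\E\Big[\Big(\sum_{i=1}^\mu w_i\mathcal N_{i:\lambda}\Big)^2\Big]>\abs w^2\enspace.
\end{equation}

\begin{proposition}[Tour\'e, Auger and Hansen {\cite[Sections 5 and 6]{TAH23}}]\label{prop:TAH}
Assume \eqref{eq:lin}, and let $q(x)=\frac12(x-x^*)^\top H(x-x^*)$ with $H$ symmetric positive definite.
There is $\CR\in\R$ such that, from every initial state with $m_0\ne x^*$, the run on $q$ almost surely satisfies
\begin{equation}\label{eq:limits}
\lim_{t\to\infty}\frac1t\log\abs{m_t-x^*}=\lim_{t\to\infty}\frac1t\log\sigma_t=-\CR\enspace.
\end{equation}
\end{proposition}

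The weights in \cite{TAH23} need not sum to one, and \eqref{eq:es} is their algorithm with weights $c_mw$.
The proposition extends to $m_0=x^*$ by applying it from time $1$: the vector $Y_1$ is one of finitely many nondegenerate Gaussian vectors, so $m_1\ne x^*$ almost surely.
Since only rankings are used, all positive multiples of $H$ have the same rate.

\subsection{Assumptions and main result}

\begin{assumption}\label{ass:f}
The function $f$ is measurable.
In a neighbourhood of $x^*$ it is of class $\mathcal C^2$ with a Lipschitz Hessian.
Moreover $\nabla f(x^*)=0$, and $H:=\nabla^2f(x^*)$ is positive definite.
\end{assumption}

\begin{assumption}\label{ass:w}
We have $w_1\ge\dots\ge w_\mu$, $\mu<\lambda$, and \eqref{eq:lin}.
\end{assumption}

From now on $q$ and $\CR$ are those of Proposition~\ref{prop:TAH} for this $H$, and $\Ecal$ is the event that the run on $f$ satisfies \eqref{eq:limits}.

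\begin{theorem}[Local linear convergence]\label{thm:main}
Assume \ref{ass:f} and \ref{ass:w}.
There are $\bar c\in(0,1]$ and $\bar d<\infty$, depending only on $(H,\lambda,w)$, with the following property.
If $c_m\le\bar c$ and $d_\sigma\ge\bar d$, then $\CR>0$, and there is $C$ such that, for every initial state,
\begin{equation}\label{eq:main}
\Prob(\Ecal)\ge1-C\big(\abs{m_0-x^*}+\sigma_0\big)^2\enspace.
\end{equation}
In particular, for every $\varepsilon\in(0,1)$, we have $\Prob(\Ecal)\ge1-\varepsilon$ whenever $\abs{m_0-x^*}\le r_\varepsilon$ and $0<\sigma_0\le s_\varepsilon$, where $r_\varepsilon=s_\varepsilon=\frac12\sqrt{\varepsilon/C}$.
\end{theorem}

The hypotheses of \cite{Gis26} read $\mu\le\lambda/2$, $c_m\le\bar c$ and $c_md_\sigma\ge\bar d$.
They imply ours because $\bar c\le1$, so Theorem~\ref{thm:main} gives both Theorem 2.2 and Theorem 2.3 of that paper.
The next statement covers any other thresholds that ensure $\CR>0$.

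\begin{proposition}\label{prop:any}
Assume \ref{ass:f} and \ref{ass:w}, and let $c_m,d_\sigma>0$ be any values for which $\CR>0$.
Then $\Prob(\Ecal)\to1$ as $\abs{m_0-x^*}+\sigma_0\to0$.
\end{proposition}

\section{Analysis of one iteration}\label{sec:step}

\subsection{Notations}

We translate so that $x^*=0$, and measure the size of a state $(m,\sigma)$ by
\[
\rho:=\abs m+\sigma\enspace.
\]
Fix a state and samples $U^1,\dots,U^\lambda$.
Let $Y$ be the weighted sum in \eqref{eq:es}, and let $Y^0$ be the same sum when the points $m+\sigma U^i$ are ranked by $q$.
Equivalently, $Y^0$ is obtained by ranking the $U^i$ by
\[
Q(u):=m^\top Hu+\sigma q(u)\enspace.
\]
This description also defines $Y^0$ when $\sigma=0$ and $m\ne0$.
It shows that $Y^0$ is unchanged when $(m,\sigma)$ is multiplied by a positive number.
With the chi-squared variable $Z:=\sum_{i\le\lambda}\abs{U^i}^2$, the Cauchy--Schwarz inequality gives, for any ranking,
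\begin{equation}\label{eq:dom}
\abs Y^2\le\abs w^2Z\le Z\qquad\text{and}\qquad-1\le G(Y)\le Z\enspace.
\end{equation}

\subsection{Comparison with the quadratic model}

\begin{lemma}\label{lem:rank}
Assume \ref{ass:f}. For every state, $\Prob(Y\ne Y^0)\le C\rho^{1/4}$.
\end{lemma}

\begin{proof}
We first note that a real Gaussian variable $\xi$ with mean $\alpha$ and standard deviation $\beta>0$ satisfies
\begin{equation}\label{eq:gauss}
\Prob(\abs\xi\le s)\le\frac{4s}{\abs\alpha+\beta}\qquad\text{for all }s>0\enspace.
\end{equation}
Indeed, we may assume $s\le(\abs\alpha+\beta)/2$.
The standard normal density at $y$ is at most $1/(1+\abs y)$, so the density of $\xi$ at $x\in[-s,s]$ is at most $1/(\beta+\abs{x-\alpha})\le2/(\abs\alpha+\beta)$.

It suffices to take $\rho$ small and to consider one pair of samples $U,U'$.
By \ref{ass:f}, the remainder $\omega:=f-q$ satisfies $\abs{\nabla\omega(x)}\le C\abs x^2$ near $0$.
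By Markov's inequality, $\abs U,\abs{U'}\le\rho^{-1/6}$ outside an event of probability at most $2d\rho^{1/3}$.
The points $m+\sigma U$ and $m+\sigma U'$ then lie in the ball of radius $\rho^{5/6}$ about $0$, at distance at most $2\sigma\rho^{-1/6}$ from each other, so
\[
\abs{\omega(m+\sigma U)-\omega(m+\sigma U')}\le C\sigma\rho^{3/2}\enspace.
\]
On the other hand,
\[
q(m+\sigma U)-q(m+\sigma U')=\sigma\rho\,(U-U')^\top HX,\qquad X:=\frac{m+\sigma(U+U')/2}{\rho}\enspace.
\]
Hence $f$ and $q$ put the two points in the same strict order unless $\abs{(U-U')^\top HX}\le C\rho^{1/2}$.

The coordinate of $X$ along $m$ (any coordinate if $m=0$) has mean $\abs m/\rho$ and standard deviation $\sigma/(\sqrt2\rho)$.
These add up to at least $1/\sqrt2$, so $\Prob(\abs X\le s)\le Cs$ by \eqref{eq:gauss}.
Since $U-U'$ is independent of $U+U'$, the variable $(U-U')^\top HX$ is, given $X$, Gaussian with standard deviation $\sqrt2\abs{HX}\ge\abs X/C$.
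A second use of \eqref{eq:gauss} gives
\[
\Prob\big(\abs{(U-U')^\top HX}\le C\rho^{1/2}\big)\le Cs+C\rho^{1/2}/s\enspace,
\]
and we take $s=\rho^{1/4}$.
\end{proof}

\subsection{Effect of the selection}

On the model, selection moves the mean downhill, shrinks the step size when $m=0$, and enlarges it when $\sigma=0$.

\begin{lemma}\label{lem:signs}
Assume \ref{ass:w}.
The functions $h:=-\E[m^\top HY^0]$ and $g:=\E[G(Y^0)]$ are continuous on the compact set $\mathsf K:=\{(m,\sigma):\sigma\ge0,\ \abs m+\sigma=1\}$, and
\[
\text{(i) } h>0\text{ if }m\ne0,\qquad
\text{(ii) } g<0\text{ if }m=0,\qquad
\text{(iii) } g>0\text{ if }\sigma=0\enspace.
\]
\end{lemma}

\begin{proof}
At each point of $\mathsf K$, the polynomial $Q$ is nonconstant, so the values $Q(U^i)$ are almost surely distinct.
Their ranking is then constant near that point, and continuity follows from \eqref{eq:dom} by dominated convergence.

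Put $w_i:=0$ for $i>\mu$ and write $Y^0=\sum_{i\le\lambda}W_iU^i$, where $W_i$ is the weight that $U^i$ receives.
Let $U:=U^1$.
For $k=1,2$ we have $\E[W_1^k\mid U]=\psi_k(Q(U))$, where $\psi_k(x):=\E[w_{1+B}^k]$ and $B$ is binomial with parameters $\lambda-1$ and $\Prob(Q(U)<x)$.
This probability increases strictly with $x$ on the range of $Q$.
As the weights are nonincreasing and $w_1>w_\lambda=0$, the function $\psi_k$ is strictly decreasing on that range.

\emph{(i)} We have $Q(U)-Q(-U)=2m^\top HU$, which is almost surely nonzero.
By exchangeability of the samples and the symmetry $U\mapsto-U$,
\[
-h=\lambda\E\big[\psi_1(Q(U))\,m^\top HU\big]
=\frac\lambda4\E\Big[\big(\psi_1(Q(U))-\psi_1(Q(-U))\big)\big(Q(U)-Q(-U)\big)\Big]<0\enspace.
\]

\emph{(ii)} Here $Q=q$ is even.
Changing the sign of one sample changes no weight, so the cross terms in $\E\abs{Y^0}^2$ vanish.
Given the direction $U/\abs U$, which is independent of $\abs U$, the variable $\psi_2(q(U))$ is a strictly decreasing function of $\abs U^2$, and is thus negatively correlated with it.
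Therefore
\[
\E\abs{Y^0}^2=\lambda\E\big[\psi_2(q(U))\abs U^2\big]<\lambda\E[W_1^2]\,\E\abs U^2=d\abs w^2\enspace.
\]

\emph{(iii)} Here the ranking depends only on the coordinates along $Hm$, and is independent of the orthogonal ones.
Hence $\E\abs{Y^0}^2=\E[(\sum_iw_i\mathcal N_{i:\lambda})^2]+(d-1)\abs w^2$, which exceeds $d\abs w^2$ by \eqref{eq:lin}.
\end{proof}

Compactness turns these signs into uniform inequalities, and Lemma~\ref{lem:rank} carries them over to $f$.

\begin{lemma}\label{lem:uniform}
Assume \ref{ass:f} and \ref{ass:w}.
There are $A,\delta>0$, depending only on $(H,\lambda,w)$, and $r>0$ such that every state with $\rho\le r$ satisfies
\begin{align}
A\,\E[m^\top HY]+\sigma\,\E[G(Y)]&\le-2\delta\rho\enspace,\label{eq:down}\\
\E[G(Y)]&\ge2\delta-A\sigma/\rho\enspace.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Let $u\ge0$ and $v$ be continuous on $\mathsf K$, with $v>0$ wherever $u=0$.
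Then $Au+v>0$ on $\mathsf K$ for all large $A$, because $u$ is bounded away from zero on the compact set $\{v\le0\}$.
By Lemma~\ref{lem:signs}, this applies to $(u,v)=(h,-\sigma g)$ and to $(u,v)=(\sigma,g)$.
So there are $A,\delta>0$ with
\[
Ah-\sigma g\ge3\delta\qquad\text{and}\qquad A\sigma+g\ge3\delta\qquad\text{on }\mathsf K\enspace.
\]
By homogeneity, \eqref{eq:down} and \eqref{eq:up} hold at every state with $Y^0$ in place of $Y$ and $3\delta$ in place of $2\delta$.
By Lemma~\ref{lem:rank}, \eqref{eq:dom} and the Cauchy--Schwarz inequality,
\[
\E\abs{Y-Y^0}+\E\abs{G(Y)-G(Y^0)}\le C\rho^{1/8}\enspace.
\]
Replacing $Y^0$ by $Y$ thus changes the left sides by at most $C\rho^{9/8}$ and $C\rho^{1/8}$ respectively.
Choose $r$ with $Cr^{1/8}\le\delta$.
\end{proof}

\subsection{Drift of the potential}

With $A$ and $\delta$ as in Lemma~\ref{lem:uniform}, we define
\[
L(m,\sigma):=\frac A{c_m}q(m)+d_\sigma\sigma^2,\qquad
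\bar c:=\min\Big\{1,\frac{\delta}{A\norm H\lambda d}\Big\},\qquad
\bar d:=\max\Big\{4,\frac2\delta\E\big[(1+Z)^2e^{Z/4}\big]\Big\}\enspace.
\]

\begin{lemma}\label{lem:drift}
Assume \ref{ass:f}, \ref{ass:w}, $c_m\le\bar c$ and $d_\sigma\ge\bar d$.
If $\rho\le r$, the state $(m',\sigma')$ that follows $(m,\sigma)$ in the run on $f$ satisfies
\[
\E[L(m',\sigma')]\le L(m,\sigma)-\delta\sigma\rho\enspace.
\]
\end{lemma}

\begin{proof}
We expand $q$, and then use $e^x\le1+x+x^2e^{\max(x,0)}$, \eqref{eq:dom} and $d_\sigma\ge4$:
\begin{align*}
L(m',\sigma')-L(m,\sigma)
&=A\sigma\,m^\top HY+Ac_m\sigma^2q(Y)+d_\sigma\sigma^2\big(e^{G(Y)/d_\sigma}-1\big)\\
&\le\sigma\big(A\,m^\top HY+\sigma G(Y)\big)+\sigma^2\Big(\frac{Ac_m\norm HZ}{2}+\frac{(1+Z)^2e^{Z/4}}{d_\sigma}\Big)\enspace.
\end{align*}
The first term has expectation at most $-2\delta\sigma\rho$ by \eqref{eq:down}.
Since $\E Z=\lambda d$, the second has expectation at most $\delta\sigma^2\le\delta\sigma\rho$.
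\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Along the run on $f$, write $\rho_t:=\abs{m_t}+\sigma_t$ and $L_t:=L(m_t,\sigma_t)$.
By \eqref{eq:dom}, the variables $G(Y_{k+1})$ have uniformly bounded second moments.
The strong law of large numbers for martingales therefore gives, almost surely and for any hyperparameters,
\begin{equation}\label{eq:slln}
2d_\sigma\log\frac{\sigma_t}{\sigma_0}=\sum_{k<t}G(Y_{k+1})=\sum_{k<t}\E[G(Y_{k+1})\mid\Fcal_k]+o(t)\enspace.
\end{equation}

\subsection{Geometric decay}

The potential contracts at a speed proportional to $\sigma_t/\rho_t$.
This ratio cannot be small on average, since the step size would then blow up.

\begin{proposition}\label{prop:decay}
Under the hypotheses of Lemma~\ref{lem:drift}, let $\tau:=\inf\{t:\rho_t>r\}$.
Then $\Prob(\tau<\infty)\le C\rho_0^2$, and $\limsup_t\frac1t\log\rho_t<0$ almost surely on $\{\tau=\infty\}$.
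\end{proposition}

\begin{proof}
We have $\rho_t^2/C\le L_t\le C\rho_t^2$.
By Lemma~\ref{lem:drift}, there is thus $a>0$ such that, on $\{t<\tau\}$,
\[
\E[L_{t+1}\mid\Fcal_t]\le L_t(1-a\sigma_t/\rho_t)\le L_te^{-a\sigma_t/\rho_t}\enspace.
\]
With $S_t:=\sum_{k<t}\sigma_k/\rho_k$, this says that
\[
M_t:=L_{t\wedge\tau}\,e^{aS_{t\wedge\tau}}
\]
is a nonnegative supermartingale.
By the maximal inequality, $M^*:=\sup_tM_t$ is almost surely finite and
\[
\Prob(\tau<\infty)\le\Prob(M^*\ge r^2/C)\le CL_0/r^2\le C\rho_0^2\enspace.
\]
On $\{\tau=\infty\}$ we have $\sigma_t\le r$ for all $t$, so \eqref{eq:slln} and \eqref{eq:up} give
\[
2d_\sigma\log(r/\sigma_0)\ge2\delta t-AS_t+o(t)\enspace.
\]
Hence $\liminf_tS_t/t\ge2\delta/A$, and the claim follows from $\rho_t^2\le CM^*e^{-aS_t}$.
\end{proof}

\subsection{Identification of the rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D_t$ be the event that $Y\ne Y^0$ for the state $(m_t,\sigma_t)$ and the samples $U^1_{t+1},\dots,U^\lambda_{t+1}$.
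By Lemma~\ref{lem:rank} and Proposition~\ref{prop:decay},
\[
\sum_{t\ge0}\Prob(D_t\mid\Fcal_t)\le C\sum_{t\ge0}\rho_t^{1/4}<\infty\qquad\text{almost surely on }\{\tau=\infty\}\enspace.
\]
By L\'evy's conditional Borel--Cantelli lemma \cite[Section 12.15]{Wil91}, almost surely on $\{\tau=\infty\}$ only finitely many $D_t$ occur.

For each fixed $n\in\N$, start a run on $q$ at time $n$ from $(m_n,\sigma_n)$, with the same samples as the run on $f$.
By Proposition~\ref{prop:TAH}, applied conditionally on $\Fcal_n$, it satisfies \eqref{eq:limits} almost surely.
There are countably many such runs, so almost surely all of them do.
If no $D_t$ with $t\ge n$ occurs, the run on $f$ coincides from time $n$ with the $n$-th of them.
Hence $\Ecal$ holds almost surely on $\{\tau=\infty\}$, which proves \eqref{eq:main}.

Finally, $\{\tau=\infty\}$ has positive probability when $\rho_0$ is small.
Almost surely on this event, $-\CR=\lim_t\frac1t\log\sigma_t\le\limsup_t\frac1t\log\rho_t<0$.
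Since $\CR$ is a constant, $\CR>0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:any}}\label{sec:any}

For arbitrary hyperparameters, $L_t$ need not be a supermartingale.
We then follow the two phases of \cite{Gis26}, with a tightness argument in place of exponential moments.
Lemmas~\ref{lem:rank} and~\ref{lem:uniform} remain available, as they involve neither $c_m$ nor $d_\sigma$.

We use one more result of \cite[Sections 5 and 6]{TAH23}, also recalled in \cite[Proposition 2.1]{Gis26}.
Under \eqref{eq:lin}, if $(m^0_t,\sigma^0_t)$ is the run on $q$, the Markov chain $z_t:=m^0_t/\sigma^0_t$ is $V$-geometrically ergodic with $V(z)=1+\abs z^\beta$ for some $\beta>0$.
In particular, its invariant law $\pi$ satisfies
\begin{equation}\label{eq:erg}
\lim_{n\to\infty}\ \sup_{\abs{z_0}\le R}\norm{\Lcal(z_n)-\pi}_\TV=0\qquad\text{for every }R<\infty\enspace.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
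\emph{(i) For each $R$, $\Prob(\Ecal)\to1$ as $\sigma_0\to0$, uniformly over $\abs{m_0}\le R\sigma_0$.}
Start the run on $q$ from $(m_0,\sigma_0)$ with the same samples, put $\rho^0_t:=\abs{m^0_t}+\sigma^0_t$, and let $T_n:=\sum_{t\ge n}(\rho^0_t/\sigma^0_n)^{1/4}$.
The law of $T_0$ depends only on $z_0$, and $T_0<\infty$ almost surely because $\CR>0$.
These laws are tight over $\abs{z_0}\le R$.
Indeed,
\[
T_0=\sum_{t<n}\Big(\frac{\rho^0_t}{\sigma_0}\Big)^{1/4}+\Big(\frac{\sigma^0_n}{\sigma_0}\Big)^{1/4}T_n,
\qquad
\Prob(T_n>x)\le\Prob_{z_0\sim\pi}(T_0>x)+\norm{\Lcal(z_n)-\pi}_\TV\enspace.
\]
By \eqref{eq:erg}, the last bound is uniformly small for large $n$ and $x$.
For fixed $n$, the finite sum and the factor of $T_n$ are bounded, by \eqref{eq:dom}, in terms of $R$ and the samples alone.

We now apply Lemma~\ref{lem:rank} along the run on $q$, at the times $t$ for which $\sum_{k\le t}(\rho^0_k/\sigma_0)^{1/4}\le x$.
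This condition is $\Fcal_t$-measurable, so a union bound gives
\[
\Prob(\Ecal^c)\le\Prob(\text{the two runs ever differ})\le\Prob(T_0>x)+Cx\sigma_0^{1/4}\enspace.
\]
Taking $x=\sigma_0^{-1/8}$ proves (i).

\emph{(ii) Reduction to (i).}
Since $G\ge-1$, \eqref{eq:down} gives $A\,\E[m^\top HY]\le\sigma-2\delta\rho$.
Also $q(m')-q(m)=c_m\sigma(m^\top HY+c_m\sigma q(Y))$.
Together with \eqref{eq:up}, this lets us fix $R\ge1$ such that
\[
\E[q(m')]\le q(m)\qquad\text{and}\qquad\E[G(Y)]\ge\delta\qquad\text{whenever }R\sigma<\abs m\le r/2\enspace.
\]
By \eqref{eq:dom}, there is also $\kappa>0$ with $\E[\min(G(Y),\kappa)]\ge\delta/2$ at all these states.

Let $b:=\sqrt{\rho_0}$, which we may assume is at most $r/2$.
Let $\tau'$ be the first time at which $R\sigma_t<\abs{m_t}\le b$ fails.
Before $\tau'$ we have $\sigma_t\le b$, so \eqref{eq:slln} shows that $\tau'$ is almost surely finite.
As $q(m_{t\wedge\tau'})$ is a nonnegative supermartingale,
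\begin{equation}\label{eq:entry}
\Prob(\abs{m_{\tau'}}>R\sigma_{\tau'})\le\Prob(\abs{m_{\tau'}}>b)\le C\rho_0^2/b^2=C\rho_0\enspace.
\end{equation}

To bound $\sigma_{\tau'}$, let $\theta:=d_\sigma/2$, so that $\sigma_{t+1}^\theta=\sigma_t^\theta e^{G(Y_{t+1})/4}$, and let $v_t:=\min(\sigma_t^\theta,e^{\kappa/4}b^\theta)$.
On $\{t<\tau'\}$,
\[
\E[v_{t+1}-v_t\mid\Fcal_t]\ge\sigma_t^\theta\,\E\big[e^{\min(G(Y_{t+1}),\kappa)/4}-1\mid\Fcal_t\big]\ge\frac\delta8\sigma_t^\theta\enspace.
\]
Summing and using $v_t\le e^{\kappa/4}b^\theta$, we get $\E\sum_{t<\tau'}\sigma_t^\theta\le Cb^\theta$.
Therefore
\[
\E[\sigma_{\tau'}^\theta]\le\sigma_0^\theta+\E[e^{Z/4}]\;\E\sum_{t<\tau'}\sigma_t^\theta\le\sigma_0^\theta+Cb^\theta\enspace,
\]
so $\sigma_{\tau'}\to0$ in probability as $\rho_0\to0$.
The limits \eqref{eq:limits} are unaffected by a shift of time.
We conclude by \eqref{eq:entry}, the strong Markov property of $(m_t,\sigma_t)$ at $\tau'$, and (i).
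\end{proof}

\end{document}
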